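# INTRANSITIVITY AND BLOCKERS CAN MAKE THE MINIMUM ABSTRACTION SIZE EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A card abstraction assigns each private hand to one of $k$ buckets, and hands in the same bucket play alike. Existing theory bounds the loss of a given abstraction, and exact minima have been computed for small decks. We determine the worst-case loss of the *best* $k$-bucket abstraction, over decks of every size, for the caller in poker with one bet of variable size. The loss is $\Theta(1/\log^2 k)$ when the showdown is an arbitrary tournament. It is $\Theta(1/\log k)$ when hands are totally ordered but can block one another. Coming within $\epsilon$ of the value therefore takes $\exp(\Theta(\epsilon^{-1/2}))$ and $\exp(\Theta(\epsilon^{-1}))$ buckets respectively. The second lower bound also holds in a complete no-limit betting round with raises. The first needs very little intransitivity. If a fraction $\delta\ge1/k$ of the comparisons of a total order may be reversed, the worst-case loss is $\Theta(\min\{\delta,1/\log^2k\})$. The bucket requirement thus jumps from polynomial to exponential as $\delta$ grows by a constant factor near $\epsilon$. Our hard $n$-card decks need more than $n/8$ buckets, although two suffice if the buckets may be redrawn after the bet is seen.

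## 1 INTRODUCTION

Card abstraction rests on the expectation that a moderate number of buckets captures almost everything that matters about a hand. The usual abstractions compute the bucket from the cards and keep it whatever the opponent bets (Johanson et al., 2013; Li & Huang, 2026). When the resulting strategy is exploitable, the designer adds buckets or looks for better features. Whether either remedy can work depends on the loss of the best abstraction of the given size.

Anonymous (2027) studied that quantity in one-card poker with a single bet size. They found that ordered decks of up to forty cards need at most three buckets, while one intransitive seven-card deck needs seven. They raised the hypothesis that few buckets suffice when hand strength is nearly a total order, and that blockers and competing draws drive the requirement up. Their computations leave the size of the effect open. The seven-bucket deck needs only four buckets at tolerance $10^{-3}$, so the effect might matter only for exact play.

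We show that it is exponentially large, and we find the exponents. The missing ingredient is a choice of bet sizes. An opponent who sizes bets according to its hand reveals part of that hand. Each size then poses a separate question to the caller: is my hand slightly better or slightly worse than usual against *this* range? A bucket chosen before the bet has to store the answers to all these questions. At tolerance $\epsilon$, an intransitive showdown supports about $\epsilon^{-1/2}$ independent questions, and blockers support about $\epsilon^{-1}$.

The paper has three main results.

- **We find the worst-case cost of intransitivity.** At distance $\delta\ge 1/k$ from a total order, the worst-case loss with $k$ buckets is $\Theta(\min\{\delta,1/\log^2k\})$ (Theorem 4.1). Being close to an order helps only when the distance is below the order of the tolerance.
- **We show that blockers cost more than any intransitivity.** With card removal and a totally ordered showdown, the worst-case loss is $\Theta(1/\log k)$. The lower bound survives leading bets, overbets and raises (Theorem 4.3).
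- **We separate one bucketing from one bucketing per decision.** Some $n$-card decks need more than $n/8$ buckets at a tolerance at which each decision needs two (Theorem 4.2 and Proposition 4.5).

## 2 RELATED WORK

**Minimum abstraction size.** Černý et al. (2020) represent strategies by finite automata. Anonymous (2027) identifies the fewest states that attain the value with the *joint width*, the fewest blocks of one partition of the deck that serves all decisions. That paper exhibits a joint width of four where no single decision needs more than three. We take from it the question, the tournament model and the distinction between these two widths.

**Bounded abstraction.** Lossless abstraction merges interchangeable hands (Gilpin & Sandholm, 2007). Lossy bounds express the loss of a chosen abstraction through its payoff and probability errors (Kroer & Sandholm, 2014; 2018). Neither rules out a better abstraction of the same size. Fu et al. (2025) identify limits of one family of methods, whereas our lower bounds cover every partition. In hold'em endgames, Li & Huang (2026) find that ten times as many buckets reduce exploitability less than fourfold, and they attribute the advantage of their features to blockers.

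**Other limits on compression.** Weak regular partitions of graphs can require exponentially many parts (Conlon & Fox, 2012). Zhang & Sandholm (2020) give games without small equilibrium certificates. Gensbittel et al. (2022) compare information structures by their values in all zero-sum games. In our setting the payoffs must come from poker betting, and the partition may be tailored to the one game being played.

**Analytical poker models.** Newman (1959) solved poker with a freely chosen bet on an ordered continuum of hands. Spears (2026) treats bounded bet sizes, and Krityakierne et al. (2024) compute finite-deck solutions. Our first construction perturbs an equilibrium of this kind. It uses the classical freedom in choosing which marginal hands call, and the idea of Harsanyi (1973) that small payoff changes make indifferent choices strict. Our upper bounds use approximate purification (Aumann et al., 1983). One of them also uses an interpolation rule that, up to a shift of the bet size, is the pseudo-harmonic mapping of Ganzfried & Sandholm (2013).

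## 3 PRELIMINARIES

**Endgames.** Each player antes one unit. Players 1 and 2 receive private hands $c$ and $d$ from finite sets, with probability $p(c,d)$. They then play a finite public betting round. A player who folds loses its contribution. A showdown at which each has contributed $S$ pays player 1 the amount $S\,s(c,d)$, where $s(c,d)\in[-1,1]$. The value to player 1 is $v^\star$. Logarithms are natural.

The deal has *density at most* $\Lambda$ if $p(c,d)\le\Lambda\mu(c)\nu(d)$ for some distributions $\mu,\nu$. It is *independent* if $p=\mu\otimes\nu$. We study two families.

- In *one-card poker*, $(c,d)$ is a uniform pair of distinct cards from a deck of $n$, and $s(c,d)=-s(d,c)=\pm1$ is a tournament. Its *distance* is the smallest fraction of comparisons whose reversal gives a total order.
- In a *card-removal endgame*, hands are sets of cards and the showdown is a total order on hands. The deal is a product $\mu\otimes\nu$ of two ranges, conditioned on the hands being disjoint. Its density is at most $1/\Pr(\text{disjoint})$.

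**Betting.** A *menu* is a finite set $B\subset[1,2]$ containing $1$ and $2$, so bets run from half the pot to the pot. Its *mesh* is its largest gap. In the *one-bet game*, player 1 checks, player 2 checks or bets some $b\in B$, and player 1 calls or folds. This is the forced-check game of Anonymous (2027) with a choice of bet size.

More generally, a betting round is *standard* if it meets three conditions.

1. Player 1 may open with a check. Player 2 may then check to a showdown or bet, and its bet sizes in $[1,2]$ form a menu.
2. A player facing a bet or a raise may always call or fold.
3. Every bet is at least one unit, and every raise of a bet of at most $3/2$ adds at least one unit.

The one-bet game is standard. So are complete pot-limit and no-limit rounds with minimum bet one and at least three units behind.

**Buckets.** A *plan* chooses an action at each public decision of player 1. A strategy $x$ assigns a distribution over plans to each hand, and $V(x)$ is its payoff against an unrestricted best response. It *uses $k$ buckets* if it assigns at most $k$ different distributions.

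**Definition 3.1** (Loss and approximate joint width). The *loss* is
$$\ell(k)=v^\star-\max\{V(x):x\text{ uses }k\text{ buckets}\},$$
and the *approximate joint width* is $J_\epsilon=\min\{k:\ell(k)\le\epsilon\}$.

In the one-bet game $J_0$ is the joint width. An automaton with $k$ states that reads the card and then the bet uses $k$ buckets, so our lower bounds also apply to its state count.

We repeatedly use one observation. If the expected payoff of every strategy pair changes by at most $e$, then $\ell(k)$ changes by at most $2e$. In particular, one-bet one-card poker may be dealt with replacement, with $s(c,c)=0$, at a cost of $12/n$ in $\ell(k)$.

## 4 MAIN RESULTS

Throughout, $a>0$ is a sufficiently small absolute constant, and $k$ and $n$ exceed an absolute constant. Table 1 summarizes the results as bucket counts.

Table 1: The largest $J_\epsilon$ in the one-bet game, for any menu of mesh at most $\epsilon$.

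| deal | showdown | buckets |
|---|---|---|
| one card each | distance at most $\epsilon/24$ | $O(1/\epsilon)$ |
| one card each | distance at most $2\epsilon/a$ | $\exp(\Theta(\epsilon^{-1/2}))$ |
| one card each | any tournament | $\exp(\Theta(\epsilon^{-1/2}))$ |
| card removal, density at most 5 | total order | $\exp(\Theta(\epsilon^{-1}))$ |

**Theorem 4.1** (The cost of intransitivity). *Let $1/k\le\delta\le1$, and fix a menu of mesh at most $a/\log k$. Over one-bet one-card poker with any deck size and distance at most $\delta$,*
$$\sup\ell(k)=\Theta\big(\min\{\delta,\ 1/\log^2k\}\big).$$
*The upper bound holds for every menu. The bound $O(1/\log^2k)$ also holds for every one-bet game with an independent deal, whatever its showdown.*

*Proof.* The upper bounds are proved in Appendix A.1. The responses to $O(r)$ well-chosen bet sizes determine a strategy that loses $O(1/r^2)$, and each of these responses can be rounded to one bit per hand. The lower bound follows from the next theorem with $n=k^{10}$, after decreasing $a$. □

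**Theorem 4.2** (Incompressible decks). *Let $n^{-1/10}\le\delta\le1$, and fix a menu of mesh at most $a/\log n$. Some tournament on $n$ cards has distance at most $\delta$ and satisfies, in the one-bet game,*
$$\ell(\lfloor n/8\rfloor)\ \ge\ a\min\{\delta,\ 1/\log^2n\}.$$

*Proof.* Section 5.1 gives the tournament, and Appendix A.2 verifies the bound. □

Blockers act through the deal rather than the showdown, and their effect is larger.

**Theorem 4.3** (The cost of blockers).

*(i) Every one-bet game of density at most $\Lambda$ has $\ell(k)=O\big(1/\log k+\Lambda\sqrt{(\log k)/k}\big)$.*

*(ii) For every standard betting round whose menu has mesh at most $a/\log k$, some card-removal endgame of density at most 5 has $\ell(k)\ge a/\log k$. Its hands have $O(S\log^2k)$ cards, where $S$ is the largest contribution the round allows.*

*Proof.* Part (i) is in Appendix A.1. Section 5.2 gives the endgame for part (ii), and Appendix A.3 verifies the bound. □

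**Corollary 4.4** (Bucket counts). *The entries of Table 1 hold for all sufficiently small $\epsilon$.*

*Proof.* The first row is Lemma A.3 with $k=\lceil12/\epsilon\rceil$. The other upper bounds follow by inverting those of Theorems 4.1 and 4.3. For the lower bounds, take $\delta=2\epsilon/a$ and $k=\lfloor\exp\sqrt{a/(2\epsilon)}\rfloor$ in Theorem 4.1, whose lower constant we may take to be $a$. Take $k=\lfloor\exp(a/(2\epsilon))\rfloor$ in Theorem 4.3. In both cases the worst-case loss is at least $2\epsilon$. □

Many bet sizes are necessary for these lower bounds. Lemma A.1 gives $\ell(2^{|B|}+K)\le2\Lambda\sqrt{|B|/K}$, so the loss decays polynomially on a fixed menu. Experiments with one bet size could not have shown the exponential regime.

The difficulty lies in making one partition serve all the bet sizes.

**Proposition 4.5** (Two buckets per decision). *One-bet one-card poker on $n$ cards, with any menu and any tournament, has a pure strategy of value at least $v^\star-O(n^{-1/3})$.*

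*Proof.* See Appendix A.1. □

At each bet size, a pure strategy splits the deck into just two sets, the calls and the folds. Take the deck of Theorem 4.2 with $\delta=1$ and tolerance $\epsilon=a/(2\log^2n)$. Every decision then needs at most two buckets, while $J_\epsilon>n/8$.

## 5 CONSTRUCTIONS

Both constructions give each marginal hand of player 1 a word of $m$ bits. Bit $j$ changes the hand's prospects by about $\eta$ against the range that makes the $j$th kind of bet. Player 2 could hide the relevant bit by changing its bet size, so $\eta$ must stay below the cost of doing so. That cost is of order $1/m^2$ in the first construction and $1/m$ in the second.

### 5.1 A nearly ordered deck

Fix the parameters
$$\gamma=10^{-6},\qquad m=\lceil24\log n\rceil,\qquad \eta=\min\{\delta/2,\ \gamma^2/m^2\}.$$
For small $a$, the mesh is at most $\gamma/m$.

We may also assume $|B|\le2\lceil n^{1/5}\rceil$. To arrange this, cut $[1,2]$ into $\lceil n^{1/5}\rceil$ equal intervals and keep the least and greatest menu element in each. The mesh bound survives. Player 1 can answer a deleted size as it answers the nearest retained one, so $\ell(k)$ changes by at most $n^{-1/5}=o(\eta)$.

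**The order.** For $t\in[0,1/3]$ put
$$f(t,b)=\frac{2b}{2+b}-2bt,$$
and let $\beta(t)$ be the least maximizer of $f(t,\cdot)$ on $B$. Since $f$ is affine in $t$, each set $D_b=\{t:\beta(t)=b\}$ is an interval, possibly empty. Write $|D_b|$ for its length and put
$$\rho=\sum_{b\in B}\frac{b}{2+b}\,|D_b|\in\Big[\frac19,\frac16\Big],\qquad w=\frac{1+\rho}{n}.$$
The cards are the points $w,2w,\dots,nw$, and smaller cards are stronger. Cards in $[0,1/3]$ are *value cards*. Cards in $Z=[2/3,5/6]$ are *coded cards*.

**The code.** Cut $[1,2]$ into $m$ equal intervals, and let $j(b)$ be the index of the one containing $b$. Give each coded card $c$ an independent uniform word $z_c\in\{0,1\}^m$. The *calling set* for the bet $b$ is
$$C_b=[0,e(b)]\ \cup\ \{c\in Z:z_c(j(b))=1\},\qquad e(b)=\frac2{2+b}-\frac1{12}\in\Big[\frac5{12},\frac7{12}\Big].$$

**The reversals.** For every value card $d$ and every weaker card $c\in C_{\beta(d)}$, reverse their comparison independently with probability $\eta$.

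We will show that calling $b$ exactly on $C_b$ is nearly optimal, and that any strategy far from this one loses a constant multiple of $\eta$.

### 5.2 An ordered showdown with blockers

Now put
$$m=\lceil1152\log k\rceil,\qquad h=\frac1{4m},\qquad N=16m,\qquad\eta=\frac h{21}.$$
For small $a$, the mesh is at most $h$. Choose menu elements $b_j\in[1+(2j-2)h,\,1+(2j-1)h]$ for $j=1,\dots,m$. They lie in $[1,3/2]$ and are at least $h$ apart. Define
$$\alpha_j=\frac{b_j}{2+b_j}\in\Big[\frac13,\frac37\Big],\qquad\tau_j=\frac4{(2+b_j)^2}+\frac{200\alpha_j}{b_j^2}<68 .$$

A *tag* is a random triple $\xi=(\omega,\varphi,z)$ with independent entries:

- $\omega=i$ with probability proportional to $N-i$, for $1\le i<N$;
- $\varphi$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$;
- $z$ is uniform on $\{-1,1\}^m$.

Put $\theta_j=\cos(\omega b_j+\varphi)$.

Player 2 has hand types $L_j,M_j,H_j$. Player 1 has types $X_\xi,Y_\xi$ and $T$. From weakest to strongest the order is
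$$L<X<M<Y<T<H,$$
with any order inside each letter. The probability of a pair of types is proportional to its entry in Table 2, multiplied in the first two rows by the probability of the tag. Appendix A.3 realizes this deal by card removal.

Table 2: Weights of the deal.

| | $L_j$ | $M_j$ | $H_j$ |
|---|---|---|---|
| $X_\xi$ | $102\alpha_j$ | $2-\theta_j-\eta z_j$ | $100+\theta_j$ |
| $Y_\xi$ | $0$ | $\alpha_j(200-\theta_j)$ | $200-\theta_j$ |
| $T$ | $0$ | $\tau_j$ | $0$ |

When the hands with index $j$ bet $b_j$, the terms $\theta_j$ cancel from player 1's decision and only $z_j$ matters. The terms $\theta_j$ are there to let player 1 punish $M_j$ by order $h$ for betting away from $b_j$.

## 6 CONCLUSION

Once the opponent chooses among bet sizes, the fewest buckets that approximate the value can be exponential in a power of $1/\epsilon$. In the one-bet game that power is $1/2$ for intransitive showdowns and $1$ for blockers. No choice of features or clustering method avoids these bounds. On the hard decks, letting the buckets depend on the bet does.

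The results are worst-case and asymptotic, and we have not optimized the constants. The blocker construction uses hands whose size grows with $k$, so it gives no numerical bound for hold'em. The matching upper bounds cover the one-bet game only. Whether raises or further rounds increase the exponents remains open.

## A TECHNICAL PROOFS

### A.1 Upper bounds

In the one-bet game, a strategy is a family of call vectors $x(b)=(x_c(b))_c$. If hand $d$ bets $b$ against a call vector $x$, its contribution to player 2's payoff is
$$F_d(x,b)=\sum_cp(c,d)\big[1-x_c-(1+b)s(c,d)x_c\big].$$
The contribution of a check does not depend on $x$. A best response takes the largest contribution for each $d$. We call a strategy *anchored* on $A\subseteq B$ if every $x(b)$ is a convex combination of the vectors $x(b')$ with $b'\in A$.

**Lemma A.1** (Rounding). *Let the deal have density at most $\Lambda$, let $x$ be anchored on $A$, and let $K\ge1$ be an integer. Some strategy with $2^{|A|}+K$ buckets has value at least $V(x)-2\Lambda\sqrt{|A|/K}$.*

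*Proof.* Fewer than $K$ hands have $\mu(c)>1/K$. Leave them unchanged, each in its own bucket. For every other hand and every anchor $b'$, replace $x_c(b')$ by an independent bit $X_c(b')$ with the same mean. Extend to $B$ by the original convex combinations. The bits of a hand determine its play, which gives the bucket count.

For each $d$ and each anchor $b'$, consider the two sums over rounded hands
$$\sum_cp(c,d)\big(X_c(b')-x_c(b')\big),\qquad\sum_cp(c,d)s(c,d)\big(X_c(b')-x_c(b')\big).$$
Each has mean zero and variance at most $\Lambda^2\nu(d)^2/(4K)$. Its largest absolute value over the anchors therefore has expectation at most $\frac12\Lambda\nu(d)\sqrt{|A|/K}$. For every $b$, the change in $F_d$ is at most the first maximum plus three times the second. Summing over $d$ bounds the expected loss, and some outcome meets that bound. □

**Lemma A.2** (Anchors). *Let $r\ge1$ be an integer.*

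*(i) Some strategy of value at least $v^\star-1/r$ has at most $r$ anchors, with every $x(b)$ equal to an anchor vector.*

*(ii) If the deal is independent, some strategy of value at least $v^\star-1/(8r^2)$ has at most $2r$ anchors.*

*Proof.* Let $x$ be optimal.

(i) Cut $[1,2]$ into $r$ equal intervals. Choose an anchor in each interval that meets $B$, and use its call vector throughout that interval. For a fixed call vector, moving $b$ by at most $1/r$ changes $F_d$ by at most $\frac1r\sum_cp(c,d)$.

(ii) Let $\chi(b)=\sum_c\mu(c)x_c(b)$ be the calling frequency. Put $u_1=1$. Given $u_i$, let $u_i'$ be the largest $b\ge u_i$ in $B$ with
$$(b-u_i)\big(\chi(u_i)-\chi(b)\big)\le1/r^2 .$$
If $u_i'<2$, let $u_{i+1}$ be the next menu element after $u_i'$. Then
$$(u_{i+1}-u_i)\big(\chi(u_i)-\chi(u_{i+1})\big)>1/r^2.$$
Both factors are positive, and each sums over $i$ to at most one. By Cauchy–Schwarz there are fewer than $r$ such steps. Hence at most $r$ intervals $[u_i,u_i']$ cover $B$. Their endpoints are the anchors.

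For $b=\lambda u+(1-\lambda)u'$ in one of these intervals $[u,u']$, use the convex combination
$$\hat x(b)=\frac{\lambda(1+u)\,x(u)+(1-\lambda)(1+u')\,x(u')}{1+b}.$$
This interpolates the showdown term of $F_d$ exactly. By independence, the only other nonconstant term is $-\nu(d)$ times the calling frequency. Expanding it gives
$$F_d(\hat x(b),b)=\lambda F_d(x(u),u)+(1-\lambda)F_d(x(u'),u')+\nu(d)\,\frac{\lambda(1-\lambda)(u'-u)(\chi(u)-\chi(u'))}{1+b}.$$
The last term is at most $\nu(d)/(8r^2)$. Sum over $d$. □

**Lemma A.3** (Near an order). *One-bet one-card poker at distance at most $\delta$ has $\ell(k)\le12\delta+6/k$.*

*Proof.* Assume $n>k$, since otherwise the loss is zero. Cut a nearest order into $k$ intervals of at most $\lceil n/k\rceil$ cards. Let $s'$ follow this order between intervals and be zero inside them. Two distinct cards share an interval with probability at most $1/k$. Replacing $s$ by $s'$ therefore changes every expected payoff by at most $3(2\delta+1/k)$.

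Permutations inside the intervals are symmetries of the new game. Since $V$ is concave, averaging an optimal strategy over them gives an optimal strategy with $k$ buckets. The new game has loss zero, and the observation in Section 3 finishes the proof. □

*Proof of the upper bounds in Theorems 4.1 and 4.3.* Apply Lemma A.1 with $K=\lfloor k/2\rfloor$. Lemma A.2(i) with $r=\lfloor\log_2(k/2)\rfloor$ gives Theorem 4.3(i). Lemma A.2(ii) with $r=\lfloor\log_4(k/2)\rfloor$ gives $O(1/\log^2k)$ for independent deals. One-card poker with $n>k$ adds at most $12/k$. Finally, Lemma A.3 gives $\ell(k)\le18\delta$ when $\delta\ge1/k$. □

*Proof of Proposition 4.5.* Use Lemma A.2(i) with $r=\lceil n^{1/3}\rceil$. Then apply Lemma A.1 with uniform $\mu$ and $\nu$, $\Lambda=2$ and $K=n$. Every hand is rounded, so the resulting strategy is pure. It loses at most $1/r+4\sqrt{r/n}$. □

### A.2 Proof of Theorem 4.2

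We use the notation of Section 5.1 and deal with replacement, which costs $12/n=o(\eta)$. Give each card weight $w$ and each deal weight $w^2$. This multiplies all payoffs by $(1+\rho)^2\le49/36$. Let $U(x,y)$ be player 1's payoff in these units.

Put $\sigma=(\log n)/\sqrt n$. For large $n$ we have $\eta\ge n^{-1/10}/2$, so $|B|\sigma=o(\eta)$. Also $\eta^2$ and $\eta/m$ are $o(\eta)$.

**Step 1: fixing the random choices.** With probability tending to one, the following three statements hold.

1. Any two words differ in at least $m/4$ places.
2. For every interval $I$ and index $j$, the coded cards in $I$ with $z_c(j)=1$ have weight $|I\cap Z|/2+O(\sigma)$.
3. For every card and every interval, the weight of the cards in the interval that are reversed against that card is within $O(\sigma)$ of its expectation given the words.

Indeed, by Hoeffding's inequality a given pair violates (1) with probability at most $e^{-m/8}\le n^{-3}$. Each of the polynomially many counts in (2) and (3) deviates by more than $\sqrt n\log n$ with probability at most $2e^{-2\log^2n}$.

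Fix such an outcome. By (3), its distance is at most $\eta+o(\eta)\le\delta$.

**Step 2: the bet sizes.** Let $b^\circ(t)$ maximize $f(t,\cdot)$ on all of $[1,2]$. By concavity, $|\beta(t)-b^\circ(t)|\le\gamma/m$. An interior maximizer $b$ satisfies $t=2/(2+b)^2$. Differentiating, every interval $I\subset(1,2)$ satisfies
$$\frac{|I|}{16}\le\big|\{t:b^\circ(t)\in I\}\big|\le\frac{4|I|}{27}.\tag{1}$$
Applying this to the middle half of the $j$th interval of bet sizes gives
$$\sum_{b:\,j(b)=j}|D_b|\ge\frac1{32m}.\tag{2}$$
The second derivative of $f$ in $b$ lies in $[-8/27,-1/8]$, and $1,2\in B$. Hence
$$f(t,b^\circ)-f(t,b)\ge\frac{(b-b^\circ)^2}{16},\qquad f(t,b^\circ)-f(t,\beta)\le\frac{4\gamma^2}{27m^2}.\tag{3}$$

Let $x^*$ call $b$ exactly on $C_b$. Define a strategy $y$ of player 2 as follows. Each value card $t$ bets $\beta(t)$. For each $b$, an interval of length
$$\frac{b-(1+b)\eta}{2+b}\,|D_b|$$
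bets $b$ as a bluff. These intervals are disjoint and are packed against the right end of $[1,1+\rho]$, so together they cover $(1+\eta/3,\,1+\rho]$. All other cards check.

**Step 3: few buckets do badly against $y$.** Consider a card $c$ facing the bet $b$. Compared with folding, calling gains $2+b$ on a win and loses $b$ on a loss.

If $c\in C_b$, then $c$ beats every bluff. It also beats weight at least $\eta|D_b|-O(\sigma)$ of $D_b$. This follows from Step 1(3), because the construction lets it beat each stronger card of $D_b$ with probability $\eta$ and each weaker one with probability $1-\eta\ge\eta$. Its gain from calling, per unit of its own weight, is therefore at least
$$\big[b-(1+b)\eta+(2+b)\eta-b(1-\eta)\big]|D_b|-O(\sigma)=(1+b)\eta|D_b|-O(\sigma).$$
If $c\notin C_b$, then $c$ loses to all of $D_b$. Even if it beats every bluff, its gain is at most $-(1+b)\eta|D_b|+O(\sigma)$.

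Write $\|x_c-x_c'\|=\sum_b|D_b|\,|x_c(b)-x_c'(b)|$. For every strategy $x$, the two estimates give
$$U(x^*,y)-U(x,y)\ge2\eta\sum_cw\,\|x_c-x_c^*\|-o(\eta).$$
By Step 1(1) and inequality (2), distinct coded cards satisfy $\|x_c^*-x_{c'}^*\|\ge1/128$. Each bucket of $x$ therefore contains at most one coded card with $\|x_c-x_c^*\|<1/256$. There are at least $n/7-1$ coded cards, and $w\ge1/n$. If $x$ uses at most $n/8$ buckets, the remaining coded cards have weight at least $1/56-o(1)$. Thus
$$V(x)\le U(x,y)\le U(x^*,y)-\frac{\eta}{7168}+o(\eta).\tag{4}$$

**Step 4: $y$ is almost a best response to $x^*$.** Against $x^*$, the gain of card $t$ from betting $b$ instead of checking, per unit weight, is
$$G(t,b)=\sum_cw\Big[(1-x_c^*(b))(1+s(c,t))-b\,x_c^*(b)\,s(c,t)\Big].\tag{5}$$
Before the reversals, Step 1(2) shows that this equals $G_0(t,b)+O(\sigma)$, where
$$G_0(t,b)=\frac{2b}{2+b}+2t-2(1+b)\Big(\min\{t,e(b)\}+\tfrac12\big|[0,t]\cap Z\big|\Big).$$
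A reversal changes one term of (5) by at most $4w$. Since $4(1+\rho)<5$, Step 1(3) gives $|G-G_0|\le5\eta$ for large $n$.

The function $G_0(\cdot,b)$ equals $\frac{2b}{2+b}-2bt$ up to $e(b)$. It then has slope $2$ up to $2/3$, has slope $1-b\in[-1,0]$ on $Z$, and equals $2(t-1)$ from $5/6$ on. In particular it is at most $-1/6$ on $[e(b),5/6]$. We now bound what each card can gain by deviating from $y$.

*Cards $t>5/6$.* These are in no reversal, so $G=2(t-1)+O(\sigma)$ for every $b$. A deviation gains $O(\sigma)$, except on $[1,1+\eta/3]$, where it gains $O(\eta)$. The total is $o(\eta)$.

*Cards $1/3<t\le5/6$.* Here $G_0\le\max\{-2(t-1/3),-1/6\}$. Checking is optimal unless $t\le1/3+3\eta$, and then a deviation gains at most $5\eta$. The total is $o(\eta)$.

*Value cards.* Here $G_0=f$, and $f(t,\beta)\ge f(t,1)=2(1/3-t)\ge0$. No deviation gains more than $10\eta$. Call $t$ *exceptional* if $t>1/3-3\eta$, or if $b^\circ(t)$ is within $13\gamma/m$ of one of the $m-1$ points at which $j(\cdot)$ changes. By inequality (1), the exceptional cards have weight at most $4\gamma+o(1)$. They gain at most $40\gamma\eta+o(\eta)$ in total.

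Let $t$ be any other value card. Then $G(t,\beta)\ge6\eta-5\eta>0$, so checking does not help. If a bet $b$ helps, then $f(t,b)\ge f(t,\beta)-10\eta$. By (3) and $\eta\le\gamma^2/m^2$, this forces $|b-b^\circ|<13\gamma/m$, and hence $j(b)=j(\beta)$. So $|b-\beta|\le1/m$, and the sets $C_b$ and $C_\beta$ differ only on the interval between $e(b)$ and $e(\beta)$. That interval has length at most $1/m$.

Compare the effects of the reversals on (5) at $b$ and at $\beta$. The cards reversed against $t$ inside that interval have weight $O(\eta/m+\sigma)$. Those outside it have weight $O(\eta)$, and their effects differ by at most $2/m$ per unit weight. The two effects therefore differ by $o(\eta)$. Since $f(t,b)\le f(t,\beta)$, the deviation gains $o(\eta)$.

Adding the three cases,
$$v^\star\ge V(x^*)\ge U(x^*,y)-40\gamma\eta-o(\eta).\tag{6}$$
By (4) and (6), the scaled loss is at least $(1/7168-40\gamma-o(1))\eta$. Undoing the scaling gives $\ell(\lfloor n/8\rfloor)\ge\eta/20000$ for large $n$. □

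### A.3 Proof of Theorem 4.3(ii)

We use the notation of Section 5.2. Expectations are over the tag. We first work with the unnormalized weights of Table 2, whose total lies between $402m$ and $500m$. Payoffs are measured relative to the outcome in which player 1 loses its ante on every deal. Put
$$u=\sum_j(2+b_j)\tau_j.$$

**Step 1: a trigonometric estimate.** Let $\kappa(t)=t\,\mathbb E\sin(\omega t)$, an even function. We claim that
$$\kappa(t)\ge0\quad(|t|\le1),\qquad\kappa(t)\ge h/6\quad(h/2\le|t|\le1).\tag{7}$$
Multiplying $\sum_{i<N}(N-i)\sin(it)$ by $2-2\cos t$ makes the sum telescope. This gives the classical identity behind Lukács's inequality,
$$\mathbb E\sin(\omega t)=\frac{N\sin t-\sin Nt}{2N(N-1)\sin^2(t/2)}.$$
For $0<t\le1$ the numerator is nonnegative, because $|\sin Nt|\le N\sin t$. If also $t\ge h/2=2/N$, the numerator is at least $\frac56Nt-1\ge Nt/3$, and the denominator is at most $N^2t^2/2$. Hence $\kappa(t)\ge2/(3N)=h/6$.

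**Step 2: player 1 can guarantee $u+m\eta/8$.** Player 1 checks and never raises. Facing a bet $b\ge1$, type $T$ calls. Types $X_\xi$ and $Y_\xi$ call with respective probabilities
$$\frac1{2+b}+\psi(b)+\zeta(b),\qquad\frac1{b(2+b)}+\psi(b).$$
Here $\psi(b)=\frac18\sin(\omega b+\varphi)$ for $b\le2$, and $\zeta(b)=z_i/8$ if $|b-b_i|<h/2$ for some $i$. Both functions are zero otherwise. On $[1,2]$ the leading terms lie in $[1/4,1/3]$ and $[1/8,1/3]$, so these are valid probabilities.

The variables $\theta_j,z_j,\psi,\zeta$ have mean zero, and $(\theta_j,\psi)$ is independent of $(z_j,\zeta)$. Averaging over $\varphi$ gives, for $b\le2$,
$$\mathbb E[\theta_j\psi(b)]=\tfrac1{16}\,\mathbb E\sin\big(\omega(b-b_j)\big).$$

We compute player 2's best payoff for each type. A call pays player 2 the amount $b$ when it wins and $-(2+b)$ when it loses. A check pays $0$ and $-2$ respectively. A fold by player 1 pays $0$.

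*Type $L_j$.* Every bet pays $-102\alpha_j$, and checking pays less.

*Type $H_j$.* The two terms containing $\theta_j\psi$ cancel. Every bet pays
$$b\Big(\frac{100}{2+b}+\frac{200}{b(2+b)}\Big)=100,$$
and checking pays less.

*Type $M_j$.* Define
$$f_j(b)=\frac{2b}{2+b}-\frac{200\alpha_j}{b}-(2+b)\tau_j.$$
This function is concave, and the choice of $\tau_j$ puts its maximum at $b_j$. A bet $b$ pays
$$f_j(b)-\big(b-(2+b)\alpha_j\big)\mathbb E[\theta_j\psi(b)]-b\eta\,\mathbb E[z_j\zeta(b)].$$
Since $b-(2+b)\alpha_j=2(b-b_j)/(2+b_j)$, for $b\le2$ this equals
$$f_j(b)-\frac{\kappa(b-b_j)}{8(2+b_j)}-\frac{b\eta}8\,\mathbf 1\{|b-b_j|<h/2\}.$$
By (7), both subtracted terms are nonnegative. If $|b-b_j|<h/2$, the second is at least $\eta/8$. Otherwise the first is at least $h/168=\eta/8$.

A bet $b>2$ pays $f_j(b)\le f_j(2)\le f_j(b_j)-2$, because $f_j''<-16$ on $[1,2]$ and $b_j\le3/2$. A check pays $-2(200\alpha_j+\tau_j)$, which is below $f_j(b_j)$ by
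$$\frac{2b_j^2}{(2+b_j)^2}+400\alpha_j\Big(1-\frac1{b_j}\Big)\ge\frac29.$$
So $M_j$ earns at most $f_j(b_j)-\eta/8$ whatever it does.

Finally, $f_j(b_j)=102\alpha_j-100-(2+b_j)\tau_j$. Summing over all types, player 2 earns at most $-u-m\eta/8$.

**Step 3: $k$ buckets earn at most $u+m\eta/16$.** Let player 2 play as follows. After a check, $L_j$, $M_j$ and $H_j$ bet $b_j$. Facing a bet or a raise, $H_j$ calls while $L_j$ and $M_j$ fold.

Type $T$ earns at most $u$.

Type $Y_\xi$ earns zero by folding. It also earns zero by calling $b_j$, because $(2+b_j)\alpha_j=b_j$. A raise gains nothing more from $M_j$ and loses more to $H_j$. An opening bet earns at most $\sum_j(2\alpha_j-1)(200-\theta_j)<0$.

Type $X_\xi$ earns, by calling $b_j$,
$$(2+b_j)\,102\alpha_j-b_j(102-\eta z_j)=b_j\eta z_j.$$
Its weight against $M_j$ is at most 4, and its weight against $H_j$ is at least 99. Raising instead of calling therefore changes its payoff by at most $2(1+b_j)\cdot4-99<0$. An opening bet earns at most $\sum_j[2(102\alpha_j+4)-99]<0$.

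Now take any strategy with $k$ buckets. Let $q_{ij}$ be the probability that bucket $i$ checks and then does not fold to $b_j$. However the hands are assigned to buckets, the payoff is at most
$$u+\eta\,\mathbb E\max_{i\le k}R_i,\qquad R_i=\sum_jb_jq_{ij}z_j.$$
The coefficients of $R_i$ are at most $3/2$, so $\mathbb Ee^{\lambda R_i}\le e^{9m\lambda^2/8}$ for $\lambda>0$. Jensen's inequality gives $\mathbb E\max_iR_i\le(\log k)/\lambda+9m\lambda/8$. Optimizing $\lambda$,
$$\mathbb E\max_iR_i\le\tfrac32\sqrt{2m\log k}\le m/16.$$
Together with Step 2, and after normalizing the weights, this gives a loss of at least $\eta/8000=\Omega(1/\log k)$.

**Step 4: realization by card removal.** Write $W(c,d)\in[0,201]$ for the entries of Table 2, and let $Q\ge45$ be an integer. For each of the $3m$ types $d$ of player 2, create $Q$ cards of type $d$. Player 2's range is a single card, uniform among these $3mQ$.

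To draw from player 1's range, choose a row of Table 2 uniformly and, in the first two rows, draw a tag. This gives a type $c$. For each $d$, put into the hand a uniformly random set of
$$Q-\lfloor Q\,W(c,d)/201\rfloor$$
cards of type $d$. Add $O(m)$ marker cards that spell out $c$. Pad all hands to a common size $O(mQ)$. Marker and padding cards are never held by the other player. Order the hands according to their types.

Given the types $c$ and $d$, the hands are disjoint with probability $\lfloor QW(c,d)/201\rfloor/Q$. Overall they are disjoint with probability at least
$$\frac{402m}{9m\cdot201}-\frac1Q\ge\frac15,$$
so the density is at most 5. Conditional on disjointness, the law of the types is within $O(1/Q)$ of the normalized Table 2 in total variation.

Given a player's own type, its particular cards are independent of the opponent's type. The strategies fixed in Steps 2 and 3 depend only on types. Against either of them, all hands of one type therefore have the same payoffs. Step 3 allowed every hand its best bucket, so it also covers abstractions that split a type. Both estimates consequently hold in the card game up to an error $O(S/Q)$.

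Take $Q$ to be a sufficiently large constant multiple of $mS$. The loss remains $\Omega(1/\log k)$, and each hand has $O(Sm^2)=O(S\log^2k)$ cards. □
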